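# Optimal Rates for Learning Dynamic Treatment Regimes over an Indefinite Horizon without a Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile health interventions make treatment decisions many times a day and have no planned end. Methods such as V-learning estimate the best regime in a prespecified class, but their guarantees depend on a correctly specified model. We determine what is possible without a model when the investigator chooses how treatments are randomized. For every class of deterministic or randomized regimes with finite pseudo-dimension, and every discount factor, we find the exact exponent $\alpha$ for which the minimax regret with $n$ patients is $n^{-\alpha+o(1)}$. We do this for offline designs, which are fixed in advance, and for online designs, which adapt to accumulating data. The offline exponent solves a scalar equation involving the Rényi capacity of the treatment probabilities that the class can shatter sequentially. The online exponent can be strictly larger, but by at most a factor depending on the number of treatments. Every class either admits root-$n$ learning and Gaussian inference at all discount factors, or has an exponent that tends to zero as the discount factor tends to one. We compute the exponents for classes of insulin regimes used in type 1 diabetes.

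## 1. Introduction

In mobile health (mHealth), a phone or wearable device follows a patient continuously and can intervene at short notice. A dynamic treatment regime specifies how each intervention depends on the patient's current measurements. Regimes must be interpretable, so it is common to search within a prespecified class. In type 1 diabetes, for example, the class might consist of threshold or logistic rules for giving insulin based on recent glucose, food intake and activity.

Luckett et al. (2020) proposed V-learning to carry out this search over an indefinite horizon, either offline or online. They obtain root-$n$ convergence under a Markov assumption, an invertibility condition, and a linear model that is correct for the state-value function of every regime in the class. Ganesaraman and Kosorok (2026) analyze the online procedure under the same model. Related methods also depend on models for value functions or state density ratios (Ertefaie and Strawderman, 2018; Kallus and Uehara, 2022; Liao et al., 2022; Shi et al., 2022).

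With a single decision, no model is needed. Randomization alone gives regret of order $n^{-1/2}$ over any class of finite VC dimension (Kitagawa and Tetenov, 2018). We ask for the counterpart of that theorem over an indefinite horizon.

Several partial answers are known. Kearns, Mansour and Ng (1999) showed that uniform randomization suffices for any VC class, with a sample size exponential in the horizon. Peshkin and Mukherjee (2001) suggested reducing this cost by choosing the sampling policy as a minimax predictor under logarithmic loss. Papini et al. (2019) gave online guarantees in terms of Rényi divergences between policies. Jia et al. (2023) introduced the spanning capacity to study which classes can be learned efficiently at a fixed finite horizon, and a recent preprint (arXiv:2612.24588) continues that work with a minimax characterization for online learning. Hu and Wager (2023) found the minimax rate for evaluating a single regime under a given randomization, in terms of overlap and mixing, and left regime learning for future work.

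We determine the exact rate exponent for each class when the design is optimized as well. The upper bounds hold for arbitrary processes, with no Markov, stationarity, mixing or smoothness condition. The lower bounds hold already for fully observed, time-homogeneous Markov processes. The exponent depends on a sequential property of the class that its VC dimension does not capture. With discount factor $0.9$ and eight treatments, logistic regimes with unrestricted coefficients have exponent about $0.05$ under the best design. Bounding the coefficients raises it to $1/2$.

Sections 2 and 3 describe the offline and online problems and our procedures. Section 4 states the main results. Section 5 gives examples, Section 6 applies them to type 1 diabetes, and Section 7 concludes. Proofs are in the Appendix.

## 2. Offline estimation from a fixed design

Each of $n$ patients generates a trajectory $S^1,A^1,S^2,A^2,\ldots$, with treatments in $\mathcal A=\{1,\ldots,K\}$. Overbars denote histories. The state $S^t=(X^t,Z^t)$ consists of tailoring variables $X^t\in\mathcal X$ and at least one further real measurement $Z^t$. To avoid questions of measurability, we take $\mathcal X$ countable, for example a set of rational vectors. The utility is $U^t=u(S^{t+1},A^t,S^t)\in[0,1]$ for a known function $u$.

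Let $\Delta$ be the set of probability vectors on $\mathcal A$. A regime $\pi:\mathcal X\to\Delta$ gives treatment $a$ with probability $\pi(a;X^t)$. For a fixed $\gamma\in(0,1)$, its value is
$$V(\pi)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}v_t(\pi),\qquad v_t(\pi)=\mathbb E_\pi U^t .$$
Given a class $\Pi$, the regret of an estimator $\widehat\pi\in\Pi$ is $\sup_{\pi\in\Pi}V(\pi)-\mathbb EV(\widehat\pi)$. A *process* is any distribution for the potential states $\{S^{*t}(\bar a^{t-1})\}$, together with a utility function.

**Assumption 1.** Potential states are independent and identically distributed across patients. Each observed state equals the potential state under the treatments received. Treatments are assigned using only observed data and external randomness.

**Assumption 2.** The class $\Pi$ contains at least two regimes. For each $a$, the functions $\{\pi(a;\cdot):\pi\in\Pi\}$ have pseudo-dimension at most $d<\infty$.

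A design is *offline* if no patient's assignments depend on another patient's data. Let $R_n^{\rm off}$ be the infimum, over offline designs and estimators, of the largest regret over all processes. We place no limit on the length of follow-up.

A *protocol* $\mu$ draws $A^t$ from a distribution that depends on $(\bar X^t,\bar A^{t-1})$. It may use internal randomness, since averaging over that randomness gives another protocol. A *tree* $\mathbf x$ assigns a point of $\mathcal X$ to every finite treatment sequence. Thus a patient's potential tailoring variables form a random tree. On a given tree, write
$$\pi[\bar a^t]=\prod_{v=1}^t\pi\{a^v;\mathbf x(\bar a^{v-1})\},$$
and write $\mu[\bar a^t]$ for the probability of $\bar a^t$ under $\mu$. We use the same brackets for probabilities of sets and expectations of functions. The importance weight is $L_\pi^t=\pi[\bar A^t]/\mu[\bar A^t]$. Its $q$-norm on the tree is
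$$\|L_\pi^t\|_{q}=\Big\{\sum_{\bar a^t}\pi[\bar a^t]^q\,\mu[\bar a^t]^{1-q}\Big\}^{1/q}.$$
Throughout, $1<q\le2$ and $\alpha=1-1/q$. Define
$$\Lambda_q^{\rm off}(t)=\inf_\mu\,\sup_{\mathbf x}\,\sup_{\pi\in\Pi}\|L_\pi^t\|_q,\qquad \Lambda_q^{\rm off}=\lim_{t\to\infty}\Lambda_q^{\rm off}(t)^{1/t}.\tag{1}$$
Restarting a protocol shows that $\Lambda_q^{\rm off}(t)$ is submultiplicative. The limit therefore exists and equals the infimum over $t$. Uniform randomization shows that $1\le\Lambda_q^{\rm off}\le K^\alpha$.

We now describe the estimator. Choose $q$ and $\kappa$ with $\Lambda_q^{\rm off}<\kappa<1/\gamma$, and let
$$T=\lceil\log n/\log(1/\gamma)\rceil .$$
A *cohort at stage $t$* consists of $N$ new patients who receive $t$ treatments under a common protocol and are observed through $S^{t+1}$. For a nonnegative function $f$ of the trajectory, with values $f_1,\ldots,f_N$ in the cohort, define
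$$\Psi(f)=\frac1{N\lambda_t}\sum_{i=1}^N\psi(\lambda_tf_i),\qquad \psi(y)=\log(2-e^{-y}),\qquad\lambda_t=\kappa^{-t}N^{-1/q}.$$
This is a soft truncation of the sample mean, in the spirit of Catoni (2012) and Sakhi et al. (2024).

Let $\widetilde\pi=\lfloor n\pi\rfloor/n$, and let $\widetilde L_\pi^t$ be the weight computed with $\widetilde\pi$ in place of $\pi$. We call the restriction of $\widetilde\pi$ to a set of points the *pattern* of $\pi$ on that set. By Sauer's lemma, there are at most
$$\mathcal N=\{2n^2(T+1)+1\}^{dK}$$
patterns on any $2n(T+1)$ points.

The offline procedure uses one cohort of size $N=\lfloor n/T\rfloor$ at each stage $t=1,\ldots,T$. Its protocol is within a factor of two of the infimum in (1). Set $\widehat v_t(\pi)=\Psi(\widetilde L_\pi^tU^t)$ and
$$\widehat\pi\in\arg\max_{\pi\in\Pi}\sum_{t=1}^T\gamma^{t-1}\widehat v_t(\pi).\tag{2}$$

## 3. Online estimation from accumulating data

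In an *online* design, each assignment may depend on all data collected so far. Patients may be treated concurrently or in any order. Let $R_n^{\rm on}$ be the corresponding minimax regret. The relevant growth rate is obtained by exchanging the first two operations in (1):
$$\Lambda_q^{\rm on}(t)=\sup_{\mathbf x}\,\inf_\mu\,\sup_{\pi\in\Pi}\|L_\pi^t\|_q,\qquad\Lambda_q^{\rm on}=\lim_{t\to\infty}\Lambda_q^{\rm on}(t)^{1/t}.\tag{3}$$
This limit is also an infimum, and $\Lambda_q^{\rm on}\le\Lambda_q^{\rm off}$.

In (3) the protocol is chosen with knowledge of the tree. An investigator never has this knowledge, because each patient has a different, unobserved tree. We attain the same rate using protocols that are good on average over a finite set of regimes.

Let $F\subset\Pi$ be finite. For a history $h=(x^1,a^1,\ldots,x^t,a^t)$, put
$$\Gamma(h)=\Big\{|F|^{-1}\sum_{\pi\in F}\prod_{v=1}^t\pi(a^v;x^v)^q\Big\}^{1/q}.$$
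For shorter histories, put $\Gamma(h)=\sup_x\sum_a\Gamma(h,x,a)$. The protocol $\mu_{F,t}$ tosses a fair coin at enrollment. On heads it randomizes uniformly throughout. On tails it gives treatment $a$ at $(h,x)$ with probability proportional to $\Gamma(h,x,a)$, choosing arbitrarily if these all vanish. This is a power-mean version of contextual normalized maximum likelihood (Shtarkov, 1987; Liu, Attias and Roy, 2024).

Choose $q$ and $\kappa$ with $\Lambda_q^{\rm on}<\kappa<1/\gamma$, and set
$$B=1+\lceil\log_2\mathcal N\rceil,\qquad N=\Big\lfloor \frac n{(T+1)B}\Big\rfloor,\qquad e_t=\kappa^tN^{-\alpha}\log^2n .$$
For $t=0,1,\ldots,T$, carry out the following steps, with $\widetilde L^0_\pi=1$.

1. Let $F_t$ contain one regime for each pattern on the tailoring variables recorded so far. Set $F=F_t$.
2. Enroll a cohort at stage $t$ under $\mu_{F,t}$. Remove from $F$ every $\pi$ with $\Psi(\widetilde L_\pi^t)\ge1-2e_t$. Repeat until $F$ is empty or $B$ cohorts have been used.
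3. If $t\ge1$, let $\widehat v_t(\pi)$ be the largest value of $\Psi(\widetilde L_\pi^tU^t)$ among these cohorts, for each $\pi\in\Pi$.

The estimated regime is again given by (2).

## 4. Theoretical results

Assumptions 1 and 2 are in force throughout. Constants may depend on $\Pi$, $\gamma$, $q$ and $\kappa$, but never on the process. For $\bullet\in\{{\rm off},{\rm on}\}$, define
$$\alpha_\bullet=\sup\{1-1/q:\ 1<q\le2,\ \gamma\Lambda_q^\bullet<1\}\in(0,1/2].$$

**Theorem 4.1.** For both kinds of design, $R_n^\bullet=n^{-\alpha_\bullet+o(1)}$. More precisely, the following hold.

1. If $\gamma\Lambda_q^\bullet<1$, the corresponding procedure of Section 2 or 3 has regret $O(n^{-(1-1/q)}\log^3n)$, uniformly over all processes.
2. There is $c>0$ such that $R_n^\bullet\ge c\,n^{-\alpha_\bullet}/\log^2n$ for all large $n$. This remains true if the process is known to be a time-homogeneous Markov process with finitely many states.

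The next theorem reduces the offline growth rate to a calculation involving a single decision. For $W\subset\Delta$, let
$$\rho_q(W)=\min_{\nu\in\Delta}\sup_{w\in W}\Big(\sum_aw_a^q\nu_a^{1-q}\Big)^{1/q}=\sup_Q\sum_a\Big\{\sum_wQ(w)w_a^q\Big\}^{1/q},\tag{4}$$
where $Q$ ranges over finitely supported distributions on $W$. The second equality is the minimax identity for the Rényi capacity of order $q$, which is $\alpha^{-1}\log\rho_q(W)$ (Sibson, 1969; Csiszár, 1995).

A finite nonempty set $W\subset\Delta$ is *shattered* by $\Pi$ if the following holds for every $m$ and $\epsilon>0$. There are points $x(w^1,\ldots,w^{t-1})\in\mathcal X$, indexed by sequences in $W$ of length less than $m$, such that each $(w^1,\ldots,w^m)\in W^m$ is matched by some $\pi\in\Pi$:
$$\|\pi\{\cdot\,;x(w^1,\ldots,w^{t-1})\}-w^t\|_\infty\le\epsilon,\qquad t=1,\ldots,m.$$

A pair $\{w,z\}$ is a *threshold pair* if, for every $m$ and $\epsilon>0$, there are $x_1,\ldots,x_m$ and $\pi_1,\ldots,\pi_m\in\Pi$ such that $\pi_i(\cdot;x_j)$ is within $\epsilon$ of $w$ for $j<i$ and within $\epsilon$ of $z$ for $j\ge i$.

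Finally, let $H(w,w')=\|\sqrt w-\sqrt{w'}\|_2$ be the Hellinger distance. Let $\eta$ be the supremum of the Hellinger diameters of the shattered sets.

**Theorem 4.2.** The following hold.

1. $\Lambda_q^{\rm off}=\sup\{\rho_q(W):W\text{ is shattered by }\Pi\}$.
2. $\Lambda_q^{\rm on}\ge\rho_q(W)$ if $W$ is a threshold pair or a shattered set of vertices of $\Delta$.
3. With division by zero read as $+\infty$,
$$\min\Big\{\frac12,\frac{\log(1/\gamma)}{4K\eta^2}\Big\}\le\alpha_{\rm off}\le\alpha_{\rm on}\le\min\Big\{\frac12,\frac{16\log(1/\gamma)}{\eta^2}\Big\}.$$

If $\eta>0$, both exponents are therefore of order $1-\gamma$ as $\gamma\to1$. If $\eta=0$, the logarithmic factors can be removed and standard inference is available. Let $\mathbb E_n$ denote the average over patients.

**Theorem 4.3.** Suppose that $\eta=0$. For every $\gamma$ there is a protocol with the following properties. Follow every patient under it for $2T$ decisions, and put
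$$\widehat V_n(\pi)=(1-\gamma)\,\mathbb E_n\sum_{t=1}^{2T}\gamma^{t-1}L_\pi^tU^t.$$

1. $\mathbb E\sup_{\pi\in\Pi}|\widehat V_n(\pi)-V(\pi)|\le Cn^{-1/2}$ for every process. Both minimax regrets are of exact order $n^{-1/2}$.
2. For every process, $\sqrt n(\widehat V_n-V)$ converges weakly in $\ell^\infty(\Pi)$ to a tight, mean zero Gaussian process.

**Remark 4.4.** For deterministic regimes with two treatments, $\eta=0$ says exactly that $\Pi$ has finite Littlestone dimension (Littlestone, 1988). Among VC classes, Littlestone dimension thus decides whether root-$n$ learning is possible at every discount factor.

## 5. Examples

### 5.1 Deterministic regimes

If every regime is deterministic, shattered sets consist of vertices of $\Delta$. A set of $k$ vertices has $\rho_q=k^\alpha$. Let $k$ be the size of the largest shattered set. Theorem 4.2 gives
$$\alpha_{\rm off}=\alpha_{\rm on}=\min\{1/2,\ \log(1/\gamma)/\log k\}.\tag{5}$$
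For a given $\gamma$, at most $K$ exponents occur among all deterministic classes.

Formula (5), with $k=K$, also holds for any randomized class that shatters all the vertices, because $\Lambda_q^{\rm off}\le K^\alpha$. One such class is the multinomial logistic class with unrestricted coefficients, an intercept, and at least $K-1$ tailoring variables ranging densely over a box. Its members approximate the rules $\arg\max_a(x_a-\theta_a)$, where $x_K-\theta_K$ is read as zero. Given an open set of values of $\theta$ in the box, choose $x$ in that set. Each treatment is then selected on a nonempty open subset, and the construction can be repeated within it.

### 5.2 $\epsilon$-greedy regimes

Let $K=2$. Suppose that all treatment probabilities lie in $[\epsilon,1-\epsilon]$, and that $\Pi$ contains the $\epsilon$-greedy threshold rules in one densely varying coordinate. The two extreme probability vectors then form a threshold pair. Theorem 4.2 gives a lower bound and uniform randomization gives a matching upper bound, so
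$$\Lambda_q^{\rm off}=\Lambda_q^{\rm on}=2^{\alpha}\{\epsilon^q+(1-\epsilon)^q\}^{1/q}.\tag{6}$$
For these classes, micro-randomization with equal probabilities attains the best exponent among all designs.

### 5.3 Logistic regimes with bounded coefficients

Suppose that $\mathcal X$ is bounded and that the coefficient vector $\beta$ lies in a ball of $\mathbb R^D$. Then $\Pi$ is totally bounded in the supremum norm. Shattering a pair to depth $m$ would require $2^m$ uniformly separated regimes, so $\eta=0$.

Here the protocol can be simple: draw $\beta$ uniformly from the ball at enrollment, and keep it for that patient. Since $\log\pi_\beta$ is Lipschitz in $\beta$, integrating over a neighborhood of radius $1/t$ gives $L_\pi^t\le Ct^D$. The proof of Theorem 4.3 then applies. This choice follows the idea of Peshkin and Mukherjee (2001).

Micro-randomization can be polynomially worse for this class. Let $K=2$, and suppose that two regimes treat with probabilities $p>p'$ at some $x$. Apply (10) in the Appendix to the constant tree and the event of $m=\lceil\log_2(2n)\rceil$ consecutive treatments. Under equal-probability randomization, every estimator has worst-case regret at least $c\,n^{-\log_2\{1/(\gamma p)\}}$.

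### 5.4 A class for which online designs are strictly better

Let $K=2$ and let $\mathcal X$ be the set of finite binary strings. Each infinite string $\theta$ defines a regime. If $x$ is a prefix of $\theta$, then $\pi_\theta(1;x)$ is $1/4$ or $3/4$ according to the next bit. Otherwise it is $1/2$. There are at most $2m+1$ distinct restrictions to any $m$ points, so Assumption 2 holds.

**Proposition 5.1.** For this class, $\alpha_{\rm off}<\alpha_{\rm on}$ whenever $\gamma>2/\sqrt5$.

## 6. Case study: Type 1 diabetes

Luckett et al. (2020) use eight tailoring variables and discount factors $0.7$, $0.8$ and $0.9$. They consider both a binary insulin decision and eight combinations of insulin, food and activity. The table gives the optimal exponents for classes of these dimensions, with an intercept and bounded tailoring variables. Offline and online exponents agree in every entry.

| Class | $\gamma=0.7$ | $\gamma=0.8$ | $\gamma=0.9$ |
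|---|---|---|---|
| Logistic, unrestricted coefficients, $K=2$ | 0.50 | 0.32 | 0.15 |
| Logistic, unrestricted coefficients, $K=8$ | 0.17 | 0.11 | 0.05 |
| Linear $\epsilon$-greedy, $\epsilon=0.1$, $K=2$ | 0.50 | 0.46 | 0.25 |
| Logistic, bounded coefficients, any $K$ | 0.50 | 0.50 | 0.50 |

Those authors penalize the coefficients to keep them from diverging. The table shows that restricting the coefficients also changes the best attainable rate. The third row shows that making the regimes random does not suffice for this. The last row requires a suitable design: with $\gamma=p=0.9$ in Section 5.3, equal-probability micro-randomization has exponent below $0.31$.

## 7. Conclusion

Without a model, the best rate for learning a regime is determined by the class and the discount factor. It is set by the highest moment of the importance weights whose growth a design can keep below the rate of discounting. When the exponent is below $1/2$, a root-$n$ guarantee must come from assumptions beyond randomization and the Markov property. When $\eta=0$, a suitable design makes such assumptions unnecessary.

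These are worst-case results for randomized studies. The lower bounds use a state coordinate that the regimes ignore and a number of states that grows with $n$. The constants can be large, the general procedures are not computationally efficient, and the online procedure needs staggered enrollment. The online exponent is exact for every class, but we have reduced the limit (3) to a one-step formula only for classes such as those in Sections 5.1–5.3.

## Appendix

We use Hölder's inequality in the following form. For a distribution $Q$ on finitely many nonnegative vectors and any probability vector $\nu$,
$$\sum_a\Big\{\sum_wQ(w)w_a^q\Big\}^{1/q}\le\Big\{\sum_wQ(w)\sum_aw_a^q\nu_a^{1-q}\Big\}^{1/q}.\tag{7}$$
Applied to treatment sequences, it shows that for every tree and every finitely supported $Q$ on $\Pi$,
$$\sum_{\bar a^t}\Big\{\sum_\pi Q(\pi)\,\pi[\bar a^t]^q\Big\}^{1/q}\le\Lambda_q^{\rm on}(t).\tag{8}$$

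### Proof of Theorem 4.1, part 1

We have $\Lambda_q^\bullet(t)\le C\kappa^t$ for all $t$. A moment bound that holds on every tree holds under every process, by conditioning on the potential states. Fix $\pi^*\in\Pi$ with value within $1/n$ of the supremum. For both procedures write $e_t=\kappa^tN^{-\alpha}\log^2n$.

Rounding removes probability at most $K/n$ per decision. Hence $\widetilde L_\pi^t\le L_\pi^t$ and $\mathbb E(L_\pi^t-\widetilde L_\pi^t)\le tK/n$. For large $n$, $(t+1)K/n\le e_t$ for all $t\le T$.

Apply Lemma A.1 below to each cohort, conditionally on earlier cohorts. Note that
$$(N\lambda_t)^{-1}=\lambda_t^{q-1}\kappa^{qt}=\kappa^tN^{-\alpha},\qquad\log\mathcal N=O(\log n).$$
For large $n$, a union bound gives the following in all cohorts, with probability at least $1-1/n$.

- (U) $\Psi(f)\le\mathbb Ef+e_t$ for every $f$ in the families used below. There are at most four such families per cohort. Each is indexed by $\pi\in\Pi$ and depends on $\pi$ only through its pattern.
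- (L) $\Psi(f)\ge\mathbb Ef-e_t$ for each of at most $\mathcal N$ functions that are specified before the cohort and satisfy $\mathbb Ef^q\le 2(2C\kappa^t)^q$.

We work on this event. For both procedures, (U) gives $\widehat v_t(\pi)\le v_t(\pi)+e_t$ for every $\pi$. It remains to bound $\widehat v_t(\pi^*)$ from below.

*Offline designs.* Statement (L) gives $\widehat v_t(\pi^*)\ge v_t(\pi^*)-2e_t$.

*Online designs, step 1: every member of $F_t$ is removed.* The probabilities defining $\mu_{F,t}$ telescope, so each complete history $h$ has assignment probability at least $\Gamma(h)/\{2\Gamma(\emptyset)\}$. Unrolling the recursion shows that $\Gamma(\emptyset)$ is the supremum over trees of the left side of (8), with $Q$ uniform on $F$. Therefore
$$|F|^{-1}\sum_{\pi\in F}(L_\pi^t)^q\le\{2\Lambda_q^{\rm on}(t)\}^q.$$
At least half of the members of $F$ thus satisfy $\mathbb E(L_\pi^t)^q\le2(2C\kappa^t)^q$. By (L), these are removed. Since $|F_t|\le\mathcal N$, at most $B$ cohorts are needed.

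*Step 2: $F_t$ contains a regime close to $\pi^*$.* Define
$$\omega_t(\pi)=1-\mathbb E\min(\widetilde L_\pi^t,\widetilde L_{\pi^*}^t).$$
This quantity is the same under all protocols with positive assignment probabilities. Put $d_t=5\sum_{s<t}e_s$. We show by induction that some $\pi_t\in F_t$ has $\omega_t(\pi_t)\le d_t$. This is trivial for $t=0$.

Suppose it holds at $t$, and consider the cohort in which $\pi_t$ is removed. Define
$$g_\pi=\sum_a\min\big\{\widetilde L_\pi^t\,\widetilde\pi(a;X^{t+1}),\ \widetilde L_{\pi^*}^t\,\widetilde\pi^*(a;X^{t+1})\big\},$$
so that $\mathbb Eg_\pi=1-\omega_{t+1}(\pi)$. Let $f$ be $g_{\pi^*}$ or, when $t\ge1$, $\widetilde L_{\pi^*}^tU^t$. In both cases $0\le f\le\widetilde L_{\pi^*}^t$, and so
$$\mathbb E(\widetilde L_{\pi_t}^t-f)_+\le\mathbb E(\widetilde L_{\pi_t}^t-\widetilde L_{\pi^*}^t)_++\mathbb E(\widetilde L_{\pi^*}^t-f)\le d_t+1-\mathbb Ef.$$
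The function $\psi$ is increasing and concave with $\psi(0)=0$, hence subadditive. The removal criterion therefore gives
$$1-2e_t\le\Psi(f)+\Psi\{(\widetilde L_{\pi_t}^t-f)_+\}.$$
Applying (U) to the last term yields
$$\Psi(f)\ge\mathbb Ef-d_t-3e_t.\tag{9}$$

Let $\pi_{t+1}\in F_{t+1}$ have the same pattern as $\pi^*$ on the recorded data. Then $g_{\pi_{t+1}}=g_{\pi^*}$ on this cohort. By (U), (9) and $\mathbb Eg_{\pi^*}\ge1-e_t$,
$$1-\omega_{t+1}(\pi_{t+1})\ge\Psi(g_{\pi^*})-e_t\ge1-d_t-5e_t.$$
This completes the induction. Taking $f=\widetilde L_{\pi^*}^tU^t$ in (9), and using $d_t\le5te_t$, gives
$$\widehat v_t(\pi^*)\ge v_t(\pi^*)-(5t+4)e_t .$$

*Conclusion.* For either procedure, the regret is at most
$$\sum_{t\ge1}\gamma^{t-1}(5t+5)e_t+\gamma^T+2/n.$$
Since $\gamma\kappa<1$, $N\ge cn/\log^2n$ and $\alpha\le1/2$, this is $O(n^{-\alpha}\log^3n)$. ∎

### Proof of Theorem 4.1, part 2

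We show that a procedure with small regret at one sample size yields a protocol whose weights grow slowly at every horizon.

*Step 1: a family of Markov processes.* Fix a tree, a depth $m$ and a function $g:\mathcal A^m\to[0,1]$. For $t\le m$, let $X^t=\mathbf x(\bar A^{t-1})$, and let $Z^t$ be a fixed nonnegative integer code for $\bar A^{t-1}$. After the $m$th treatment, the patient enters one of two absorbing states, marked $Z=-1$ and $Z=-2$. The utility is $U^t=1\{Z^{t+1}=-1\}$.

The probability of entering the first absorbing state is $1/2$ in the *null process* and $\{1\pm g(\bar A^m)\}/2$ in two alternative processes. All three are time-homogeneous Markov processes with finitely many states. Under the alternatives,
$$V(\pi)=\gamma^{m-1}(1\pm\pi[g])/2.$$

Fix a design and an estimator whose regret is at most $R$ on all these processes, and fix $\pi_0\in\Pi$. Let $\bar\nu_m$ be the null law of $\bar A^m$, averaged over patients. Unfinished sequences are completed with treatment 1.

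Each alternative can be generated from the null process by overriding a patient's final coin with probability $g(\bar A^m)$. If $\bar\nu_m[g]\le1/(2n)$, then with probability at least $1/2$ no coin is overridden, and the three studies return the same $\widehat\pi$. On that event, the losses under the two alternatives sum to at least $\gamma^{m-1}(\pi[g]-\pi_0[g])/2$, for every $\pi\in\Pi$. Losses are nonnegative, so
$$\bar\nu_m[g]\le1/(2n)\quad\Longrightarrow\quad\gamma^{m-1}(\pi[g]-\pi_0[g])\le8R.\tag{10}$$

Put $\nu_m=(\bar\nu_m+\pi_0[\cdot])/2$ and $r=8R+1/(2n)$. Applying (10) to $g/\max(1,4n\nu_m[g])$ gives, for every $g$ and $\pi$,
$$\gamma^m\pi[g]\le r\,(1+4n\,\nu_m[g]).\tag{11}$$
For an offline design, the laws $\nu_m$ on different trees come from a single protocol, because $Z^t$ encodes only past treatments. For an online design, they may depend on the tree. This is the only difference between the two cases.

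*Step 2: a stopping time.* Extend each $\nu_m$, $m\le T$, to $\mathcal A^T$ by uniform randomization. Let $\nu$ be the average of these $T$ laws. Put $b=8nTr>1$. For fixed $\pi$ and $\ell\le T$, let
$$E_\ell=\{\bar a^\ell:\gamma^\ell\pi[\bar a^\ell]\ge b\,\nu[\bar a^\ell]\}.$$
Then $\nu_\ell[E_\ell]\le T\gamma^\ell\pi[E_\ell]/b$. Inserting this in (11) gives $\gamma^\ell\pi[E_\ell]\le2r$.

Let $\tau$ be the first $\ell\ge1$ at which $E_\ell$ occurs, or $T$ if there is none. Since $\gamma^T\le1/n\le2r$, we have, under $\pi$,
$$\mathbb E_\pi\gamma^\tau\le2Tr+\gamma^T\le4Tr,\qquad\frac{\pi[\bar A^{\tau-1}]}{\nu[\bar A^{\tau-1}]}\le b\gamma^{-\tau}.\tag{12}$$

*Step 3: restarting.* Define $\mu$ in blocks whose lengths are independent and uniform on $\{1,\ldots,T\}$. Within a block, all treatments but the last follow the law $\nu$ for the subtree rooted at the start of the block. The last treatment is uniform. This construction does not depend on $\pi$. In the offline case it is one protocol for all trees.

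Along a path generated by $\pi$, let $\tau_1,\tau_2,\ldots$ be the successive stopping times of Step 2, each computed in the current subtree. Fix $t$. Let $J$ be the first index with $\sigma=\tau_1+\cdots+\tau_J\ge t$. Then $J\ge t/T$ and $\sigma<t+T$.

The protocol chooses exactly these block lengths with probability $T^{-J}$. By (12), its weights satisfy
$$L_\pi^\sigma\le\prod_{j\le J}TKb\,\gamma^{-\tau_j},\qquad\text{so}\qquad\gamma^{q\sigma}(L_\pi^\sigma)^{q-1}\le\prod_{j\le J}(TKb)^{q-1}\gamma^{\tau_j}.$$
Given the preceding blocks, each factor in the last product has mean at most
$$\theta=4Tr\,(TKb)^{q-1}=4T(8KT^2n)^{q-1}r^q.$$
Under $\pi$, the sequence $1/L_\pi^t$ is a supermartingale. Optional stopping and Jensen's inequality give
$$\|L_\pi^t\|_q^q=\mathbb E_\pi(L_\pi^t)^{q-1}\le\mathbb E_\pi(L_\pi^\sigma)^{q-1}.$$
Summing over the possible values of $J$, we obtain
$$\gamma^{q(t+T)}\Lambda_q^\bullet(t)^q\le\sum_{j\ge t/T}\theta^j.$$
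Letting $t\to\infty$ shows that $\theta<1$ implies $\gamma\Lambda_q^\bullet\le\theta^{1/(qT)}<1$.

*Step 4: conclusion.* Suppose that $\alpha_\bullet<\alpha\le1/2$. Then $\gamma\Lambda_q^\bullet\ge1$, so $\theta\ge1$. This gives
$$r\ge n^{-\alpha}/(4\sqrt{8K}\,T^2).$$
Letting $\alpha\downarrow\alpha_\bullet$ proves the claim when $\alpha_\bullet<1/2$.

The bound $R_n^\bullet\ge cn^{-1/2}$ holds for every class, which covers the remaining case. Take $m=1$ and a pair $(x,a)$ at which two regimes differ. Let $g=c'n^{-1/2}1\{A^1=a\}$. Under any design, the two alternatives have Kullback–Leibler divergence $O(c'^2)$. Their losses sum to at least a constant multiple of $n^{-1/2}$. For small $c'$, Pinsker's inequality and the two-point argument give the bound. ∎

### Proof of Theorem 4.2

*Part 1, lower bound.* Let $W$ be shattered. Fix a distribution $Q$ on $W$, a depth $m$, a tolerance $\epsilon$ and a protocol $\mu$. Draw $w^1,\ldots,w^m$ independently from $Q$. Use the tree that presents $x(w^1,\ldots,w^{t-1})$ at time $t$ regardless of treatment, and a regime $\pi$ that matches the sequence.

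The assignment probabilities at time $t$ do not depend on $w^t$. Integrating backward and applying (7) at each step, we find that the mean of $\|L_\pi^m\|_q^q$ is at least
$$\Big[\sum_a\Big\{\sum_wQ(w)(w_a-\epsilon)_+^q\Big\}^{1/q}\Big]^{qm}.$$
Let $\epsilon\to0$ and optimize over $Q$. This gives $\Lambda_q^{\rm off}(m)\ge\rho_q(W)^m$.

*Part 1, upper bound.* The construction adapts Littlestone's algorithm, its list version (Moran et al., 2023), and the device of guessing the times of mistakes (Ben-David, Pál and Shalev-Shwartz, 2009).

Let $\mathcal C$ be a finite partition of $\Delta$ into cells. For $G\subset\Pi$ and $c\in\mathcal C$, put $G_{x,c}=\{\pi\in G:\pi(\cdot;x)\in c\}$. For nonempty $G\subset\Pi$ and $I\subset\mathcal C$, let $D_I(G)$ be the supremum of the depths to which $G$ shatters $I$. Here shattering is defined as in Section 4, with cells in place of the vectors $w$ and membership in place of approximation. Call $I$ *deep* if $D_I(\Pi)=\infty$. Define
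$$\Phi(G)=\sum_{I\text{ not deep}}D_I(G)<\infty,\qquad I(G,x)=\{c:G_{x,c}\ne\emptyset,\ \Phi(G_{x,c})=\Phi(G)\}.$$

The set $I=I(G,x)$ is empty or deep. Otherwise, since each summand of $\Phi$ is monotone in $G$, we would have $D_I(G_{x,c})=D_I(G)<\infty$ for all $c\in I$. Joining the corresponding trees under the root $x$ would then give $D_I(G)\ge D_I(G)+1$.

For deep $I$, let $\nu_I$ attain the minimum in (4) for the union $\cup I$ of its cells. Let $\nu_\emptyset$ be uniform. Define a protocol that starts with $G=\Pi$ and acts as follows on seeing $x$.

- With probability $1-\epsilon$, it draws the treatment from $\nu_{I(G,x)}$.
- With probability $\epsilon$, it *guesses* a uniformly random cell $c$, replaces $G$ by $G_{x,c}$ if that set is nonempty, and draws the treatment uniformly.

Fix $\pi$. Call the internal choices *correct* if a guess is made exactly when the cell of $\pi(\cdot;x)$ lies outside $I(G,x)$, and that cell is the one guessed. Under correct choices, $\pi$ remains in $G$ and each guess lowers $\Phi(G)$. There are thus at most $\Phi(\Pi)$ guesses. The correct choices up to time $t$ are determined by $\bar x^t$. Keeping only their contribution gives
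$$\mu[\bar a^t]\ge(1-\epsilon)^t\Big(\frac{\epsilon}{K|\mathcal C|}\Big)^{\Phi(\Pi)}\prod_{v\le t}\nu^v(a^v).\tag{13}$$
Here $\nu^v=\pi(\cdot;x^v)$ at guess times. At other times $\nu^v=\nu_I$, for a deep $I$ with $\pi(\cdot;x^v)\in\cup I$.

Insert (13) in the definition of $\|L_\pi^t\|_q$, sum backward over treatments, and let $t\to\infty$ and then $\epsilon\to0$. This gives
$$\Lambda_q^{\rm off}\le\max_{I\text{ deep}}\rho_q(\cup I).$$

Now take partitions with mesh tending to zero, and maximizing deep sets $I_k$. Along a subsequence, the closures of $\cup I_k$ converge in Hausdorff distance to a compact set $W_\infty$. Every finite nonempty $W\subset W_\infty$ is shattered: choose a nearby cell of $I_k$ for each $w\in W$, and use the corresponding branches of a tree for $I_k$.

By the second expression in (4) and Minkowski's inequality, $\rho_q$ is $K$-Lipschitz in Hausdorff distance. The same expression shows that $\rho_q(W_\infty)$ is the supremum of $\rho_q$ over finite subsets. This proves part 1.

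*Part 2.* If $W$ is a shattered set of $k$ vertices, its shattering points are indexed by treatment sequences, so they extend to a tree. In (8), take $Q$ uniform on $k^t$ matching regimes. This gives $\Lambda_q^{\rm on}(t)\ge\{(1-\epsilon)k^\alpha\}^t$ for every small $\epsilon$.

For a threshold pair $\{w,z\}$, we use a tilted version of the search of Horstein (1963). Let $Q$ attain the supremum in (4). For $\theta,y\in[0,1]$, consider the idealized regime with $\pi_\theta(\cdot;y)=w$ if $y<\theta$ and $\pi_\theta(\cdot;y)=z$ otherwise.

After treatments $\bar a^v$, choose the next point $y$ so that $\{\theta>y\}$ carries the fraction $Q(w)$ of the measure $\pi_\theta[\bar a^v]^q\,d\theta$. Treatment $a$ then multiplies the total mass by $Q(w)w_a^q+Q(z)z_a^q$. Hence
$$\sum_{\bar a^t}\Big(\int_0^1\pi_\theta[\bar a^t]^q\,d\theta\Big)^{1/q}=\rho_q(\{w,z\})^t.$$
Only finitely many points $y_1<\cdots<y_k$ are used, and $\pi_\theta$ matters only through which of the $k+1$ resulting intervals contains $\theta$. Replace $y_j$ by $x_j$ and the $i$th interval by $\pi_i$, as in the definition of a threshold pair. Apply (8) and let $\epsilon\to0$.

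*Part 3.* Let $\mathrm D_q$ denote Rényi divergence. Then
$$\log\rho_q(W)=\alpha\min_\nu\sup_{w\in W}\mathrm D_q(w\|\nu),\qquad H^2\le \mathrm D_q\le\chi^2\quad(1<q\le2).$$

Let $W$ be shattered. For each coordinate, choose a member of $W$ that maximizes it, and let $\nu$ be the average of these $K$ vectors. Then $w\le K\nu$ for all $w\in W$, and $H^2(w,\nu)\le\eta^2$ by convexity. It follows that
$$\chi^2(w\|\nu)\le(1+\sqrt K)^2H^2(w,\nu)\le4K\eta^2.$$
By part 1, $\log\Lambda_q^{\rm off}\le4K\alpha\eta^2$.

For the other direction, let $\{w,w'\}$ be shattered. Lemma A.2 gives a threshold pair whose members are at Hellinger distance at least $H(w,w')/2$. Every $\nu$ is at distance at least $H(w,w')/4$ from one of them. By part 2, $\log\Lambda_q^{\rm on}\ge\alpha\eta^2/16$. The bounds on the exponents follow from their definition. ∎

### Proof of Theorem 4.3

Choose $\epsilon>0$ with $(1+K\epsilon)/(1-\epsilon)\le\gamma^{-1/2}$. There is a partition for which every deep set has a union of diameter at most $\epsilon$ in the supremum norm. Otherwise the Hausdorff limit in the preceding proof would contain two distinct points, contradicting $\eta=0$.

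Use the guessing protocol with $\nu_I(a)=(w_a+\epsilon)/(1+K\epsilon)$, for any fixed $w\in\cup I$. Its assignment probabilities are at least $c=\epsilon/(1+K\epsilon)$. By (13), $L_\pi^t\le C\gamma^{-t/2}$ for all regimes and all trajectories. The functions
$$f_\pi=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}L_\pi^tU^t$$
are therefore uniformly bounded. They satisfy $\mathbb Ef_\pi=V(\pi)$, and $\widehat V_n(\pi)=\mathbb E_nf_\pi+O(1/n)$ uniformly in $\pi$. For every $m$,
$$|f_\pi-f_{\pi'}|\le C'\gamma^{m/2}+c^{-m}\sum_{t\le m}\sum_a|\pi(a;X^t)-\pi'(a;X^t)|.$$

Given a radius $\delta$ and any law on trajectories, take $m$ of order $\log(1/\delta)$. Apply the covering bound for VC-subgraph classes under the average of the laws of $X^1,\ldots,X^m$. The display shows that the uniform $L_2$ covering numbers of $\{f_\pi\}$ are polynomial in $1/\delta$. The class is pointwise measurable because $\mathcal X$ is countable.

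A bounded class with these properties is Donsker, and its expected uniform deviation is $O(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.5.2, 2.6.7 and 2.14.1). Maximizing $\widehat V_n$ to within $1/n$ gives regret $O(n^{-1/2})$. The matching lower bound is in Step 4 of the proof of Theorem 4.1, part 2. ∎

### Proof of Proposition 5.1

The two extreme probability vectors are shattered, and all others lie between them. Hence $\Lambda_q^{\rm off}=\rho$, where $\rho$ is the right side of (6) with $\epsilon=1/4$. We show that $\Lambda_q^{\rm on}(2)<\rho^2$.

A tree of depth two has three nodes. Under uniform randomization, $\|L_\pi^2\|_q\le\rho^2$, with equality only if the strings at all three nodes are prefixes of $\theta$. Call such regimes *tight*. The regimes have finitely many restrictions to the three nodes. It therefore suffices to find an arbitrarily small change of protocol that lowers the norm for every tight regime.

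Suppose tight regimes exist and the three strings are not all equal. The shortest is then a proper prefix of the longest, so all tight regimes agree at the shortest. Moving the assignment probability at that node toward their common value lowers all their norms.

If the three strings are equal, move a small mass equally from the two sequences with different treatments to the two sequences with a repeated treatment. For each tight regime, the derivative of $\|L_\pi^2\|_q^q$ is a negative multiple of $\{(3/4)^q-(1/4)^q\}^2$.

Trees of depth two give rise to only finitely many sets of restrictions. Hence $\Lambda_q^{\rm on}(2)<\rho^2$, and $\Lambda_q^{\rm on}(2)$ is upper semicontinuous in $q$. At $q=2$ we have $\rho=\sqrt5/2$. If $\gamma>2/\sqrt5$, then $\alpha_{\rm off}$ corresponds to some $q<2$ with $\gamma\rho=1$. For slightly larger $q$ we still have $\gamma\Lambda_q^{\rm on}\le\gamma\Lambda_q^{\rm on}(2)^{1/2}<1$. ∎

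**Lemma A.1.** For $N$ independent, identically distributed observations and $\lambda>0$, let $\Psi(f)=(N\lambda)^{-1}\sum_i\psi(\lambda f_i)$.

1. Suppose that a family of nonnegative functions has at most $\mathcal N$ distinct restrictions to any $2N$ points. With probability at least $1-\delta$, every member satisfies
$$\Psi(f)\le\mathbb Ef+\log(\mathcal N/\delta)/(N\lambda).$$
2. For a fixed $f\ge0$, with probability at least $1-\delta$,
$$\Psi(f)\ge\mathbb Ef-2\lambda^{q-1}\mathbb Ef^q-\log(1/\delta)/(N\lambda).$$

*Proof.* Let $f_i'$ be the values of $f$ on an independent copy of the sample. By Jensen's inequality,
$$\mathbb E\sup_f e^{N\lambda\{\Psi(f)-\mathbb Ef\}}\le\mathbb E\sup_f\prod_i(2-s_i)s_i',\qquad s_i=e^{-\lambda f_i},\quad s_i'=e^{-\lambda f_i'}.$$
Swap each observation with its copy independently with probability $1/2$, and bound the supremum by a sum over restrictions. Averaged over its swap, each factor equals $s_i+s_i'-s_is_i'\le1$. The expectation is thus at most $\mathcal N$, and Markov's inequality gives part 1.

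For part 2, put $v=1-e^{-y}$. Then $y-v\le y^q$ and $v^2\le y^q$ for $y\ge0$. Hence
$$e^{-\psi(y)}=(1+v)^{-1}\le1-v+v^2\le1-y+2y^q.$$
Take expectations, multiply over observations, and apply Markov's inequality. ∎

**Lemma A.2.** If $\{w,w'\}$ is shattered, there is a threshold pair whose members are at Hellinger distance at least $H(w,w')/2$.

*Proof.* This is a vector-valued form of the Shelah–Hodges argument; see Alon et al. (2019). That argument uses the following fact. If the nodes of a complete binary tree with $km$ levels are given $k$ colors, the tree contains a one-colored copy of the complete binary tree with $m$ levels, with left and right descendants preserved.

Partition $\Delta$ into finitely many cells of diameter at most $\epsilon$, each with a representative. Start from a sufficiently deep tree that shatters $\{w,w'\}$ to tolerance $\epsilon$. At step $i$, let $\pi_i$ match a path through the root of the current subtree. Color the nodes $x$ of that subtree by the cell of $\pi_i(\cdot;x)$. Pass to a one-colored subtree, with root $x_i$ and representative $z_i$. Let $w_i$ be whichever of $w,w'$ is farther from $z_i$, so that $H(w_i,z_i)\ge H(w,w')/2$. Continue in the $w_i$ branch of this subtree.

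Then $\pi_i(\cdot;x_j)$ is within $\epsilon$ of $w_j$ for $j<i$, and within $\epsilon$ of $z_i$ for $j\ge i$. By the pigeonhole principle, arbitrarily many indices share the same pair $(w_i,z_i)$. Let their number grow and $\epsilon$ tend to zero. A convergent subsequence of these pairs gives the required threshold pair. ∎
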